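# Approximation of ARMA and long-memory series by iterations of Ornstein-Uhlenbeck processes: the optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The OU($p$) process is obtained by applying the Ornstein-Uhlenbeck operator $p$ times to one Lévy process. It has no free moving average parameters. We determine how much this costs when the process is sampled at the integers, its complex parameters are unrestricted, and the error is the $L^1$ distance between spectral densities, which bounds the error in the autocovariance at every lag. Every ARMA($n,n$) series of unit variance is within $\varepsilon\le 1/2$ of a sampled OU($p$) process with $p=O(n\log^2(n/\varepsilon))$, wherever its roots lie. This order is optimal up to an absolute constant when $n\varepsilon$ is small. Discrete autoregressions admit no such bound, even for $n=1$. For fractional noise with long memory, the best OU($p$) error is $\exp(-\Theta(\sqrt p))$, as for ARMA($p,p$), while the AR($p$) error decays at most polynomially. The gain comes from aliasing, and we show that the first result fails if the frequencies are confined to the Nyquist band.

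*MSC:* 60G10, 62M10, 62M15, 41A20.

*Keywords:* Ornstein-Uhlenbeck process, continuous ARMA, aliasing, long memory, rational approximation.

## 1. Introduction

A continuous-time ARMA (CARMA) process observed at equally spaced instants is a discrete ARMA series. The converse problem of embedding a given series has been studied by Chan and Tong (1987) and Thornton and Chambers (2013), among others, and it does not always have a solution (Brockwell and Brockwell, 1999). In that literature the moving average polynomial of the continuous model may be chosen freely.

Arratia, Cabaña and Cabaña (2016) proposed to do without this freedom. Their OU($p$) process imitates the construction of an AR($p$) from first order filters, and has $p+1$ parameters. They proved that its samples form an ARMA($p,p-1$) series. On the evidence of fitted examples, they argued that the family competes with discrete AR and ARMA models and reproduces autocovariances at large lags. This leaves the basic question about the model open: how large must $p$ be for an OU($p$) to do what a given ARMA model does?

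The analogy with AR($p$) suggests a poor answer. The spectral density of an autoregression is the reciprocal of a polynomial, and approximation by such reciprocals proceeds at rates governed by smoothness (see Leviatan, Levin and Saff, 1989). Zeros and sharp peaks are therefore expensive. Up to a change of variable and a fixed factor, the OU($p$) density is also the reciprocal of a polynomial.

We show that sampling changes the answer. To approximate every ARMA($n,n$) series with error $\varepsilon$, an order proportional to
$$n\log^2(1/\varepsilon)$$
is necessary and sufficient, provided $n\varepsilon$ is below an absolute constant. For each fixed accuracy, an order $O(n\log^2 n)$ suffices as $n\to\infty$. The constants do not depend on the distance of the roots from the unit circle. The same holds for the classical continuous autoregressions CAR($p$). We know of no earlier bound of this kind for either family.

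After the preliminaries of Section 2, we give the mechanism in Section 3. Groups of parameters placed at distant frequencies hardly interact, and sampling folds their contributions onto one another. Thus a product of filters acting on one noise imitates a sum of independent processes. Such sums are the aggregations of Granger and Morris (1976), Granger (1980) and Barndorff-Nielsen (2001). Loper et al. (2021) prove a qualitative universal approximation theorem for a state-space family that contains sums of this kind.

Section 4 contains the main theorem and a version for irregularly spaced observations. Section 5 treats long memory, for which Kalemkerian (2017) changed the driving noise to a fractional Brownian motion. We show that, with Lévy noise, OU($p$) approximates fractional noise at the same root-exponential type of rate as the full ARMA family. Section 6 shows that aliasing is indispensable, and Section 7 concludes.

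The longer proofs are in the appendices. They borrow the decomposition of Whitney (1934), the Takenaka-Malmquist basis (see Walsh, 1935), and two ideas from the rational approximation theory of Newman (1964) and Gonchar (1967): geometric refinement near singularities, and lower bounds by integration against $dy/y$.

## 2. Preliminaries

For a real stationary series with autocovariance $\gamma$ we normalize the spectral density by $\gamma(h)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ih\omega}f(\omega)\,d\omega$, and we put
$$\|f\|=\frac1{2\pi}\int_{-\pi}^{\pi}|f(\omega)|\,d\omega .$$
The variance is $\|f\|$. If $\|f-F\|\le\varepsilon$, the two autocovariances differ by at most $\varepsilon$ at every lag. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

Let $\mathcal A_n$ be the set of densities of unit variance ARMA series with both orders at most $n$:
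$$f(\omega)=\left|\frac{\theta(e^{i\omega})}{\phi(e^{i\omega})}\right|^2,\qquad \phi(z)=\prod_{k=1}^n(1-\alpha_kz),\quad |\alpha_k|<1,\quad\deg\theta\le n. \tag{1}$$
Both polynomials are real. Some $\alpha_k$ may vanish, and $\theta$ may have roots on the unit circle.

For $\operatorname{Re}\kappa>0$ the Ornstein-Uhlenbeck operator is $\mathcal{OU}_\kappa y(t)=\int_{-\infty}^te^{-\kappa(t-s)}dy(s)$. Let $\Lambda$ be a centred Lévy process with $\operatorname{Var}\Lambda(1)=v^2\in(0,\infty)$. The OU($p$) process is $\mathcal{OU}_{\kappa_1}\cdots\mathcal{OU}_{\kappa_p}\Lambda$. We take the non-real parameters in conjugate pairs, so that the process is real.

Each operator has transfer function $i\omega/(i\omega+\kappa)$, so the process has spectral density $v^2\omega^{2p-2}/\prod_j(\omega^2+\kappa_j^2)$ on $\mathbb R$. Hence the OU($p$) densities are exactly the functions
$$g(\omega)=\frac{\omega^{2m}}{D(\omega)},\qquad D\text{ an even polynomial of degree }2p,\text{ positive on }\mathbb R, \tag{2}$$
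with $m=p-1$. The parameters are recovered from the roots $i\kappa_j$ of $D$ in the upper half-plane. Taking $m=0$ in (2) gives the CAR($p$) densities.

The samples at the integers have spectral density
$$\mathcal Pg(\omega)=\sum_{k\in\mathbb Z}g(\omega+2\pi k).$$
For any integrable $u$ we have $\|\mathcal Pu\|\le\frac1{2\pi}\int_{\mathbb R}|u|$. We write $\mathcal O_N$ for the set of sampled OU($p$) densities with $p\le N$. Each of them is an ARMA density with orders at most $N$ (Arratia et al., 2016, Section 5).

Theorems 1 to 3 and their corollaries remain true, with the same proofs, when OU($p$) is replaced by CAR($p$).

## 3. The OU($p$) process as a superposition

Let $P_1,\dots,P_J$ be polynomials of the same degree $r\ge2$, all positive on $\mathbb R$. For $R\ge0$ put
$$G_R(\omega)=\sum_{j=1}^J\left(\frac1{P_j(\omega-jR)}+\frac1{P_j(-\omega-jR)}\right).$$
This is the spectral density of a sum of $J$ independent processes.

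**Theorem 1.** *Let $p=Jr+2J-2$. There are OU($p$) densities $g_R$ such that $\int_{\mathbb R}|g_R-G_R|\to0$ as $R\to\infty$.*

*Proof.* Let $a_j>0$ be the leading coefficient of $P_j$, and put
$$c_j=a_j(2j)^r\prod_{l\ne j}a_l^2(j^2-l^2)^r,\qquad Q(x)=\sum_{j=1}^J\frac{j^{2m}}{c_j}\prod_{l\ne j}\left(\frac{x^2-l^2}{j^2-l^2}\right)^2 .$$
Since $r$ is even, $c_j>0$. The polynomial $Q$ is even, positive and of degree $4J-4$, and $Q(j)=j^{2m}/c_j$. With $x=\omega/R$, define
$$g_R(\omega)=\frac{R^{(2J-1)r}\,x^{2m}}{Q(x)\prod_{j=1}^JP_j(\omega-jR)\,P_j(-\omega-jR)} .$$
This function has the form (2). Both $g_R$ and $G_R$ are even, so it suffices to consider $\omega\ge0$. In this proof the constants may depend on the $P_j$, but not on $R$. We have $P_j(y)\ge c(1+|y|)^r$.

In the window $\omega=jR+y$, $|y|\le R/2$, the $2J-1$ factors of the product other than $P_j(y)$ are each at least $cR^r$. For fixed $y$, their product is asymptotic to $c_jR^{(2J-1)r}$. Therefore
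$$g_R(jR+y)\le \frac{C}{P_j(y)},\qquad g_R(jR+y)\to\frac1{P_j(y)} .$$
By dominated convergence, the integral of $|g_R(\omega)-1/P_j(\omega-jR)|$ over this window tends to zero.

Outside the $J$ windows, each of the $2J$ factors is at least $cR^r(1+x)^r$. Since $m\le p-1$, there we have $g_R\le CR^{-r}(1+x)^{-2}$, whose integral is $O(R^{1-r})$. Finally, the mass of each term of $G_R$ outside its own window tends to zero. ∎

Say that a spectral density $f$ has a *decomposition of size $(J,r)$ and error $\varepsilon$* if there are $P_1,\dots,P_J$ as above with
$$\int_{\mathbb R}\Big|\sum_{j=1}^J\frac1{P_j}-f\,\mathbf 1_{(0,\pi)}\Big|\le\varepsilon. \tag{3}$$

**Corollary 1.** *If (3) holds with $\varepsilon>0$, there is $F\in\mathcal O_{J(r+2)}$ with $\|f-F\|\le\varepsilon$.*

*Proof.* Since $f$ is even, (3) gives $\|\mathcal PG_0-f\|\le\varepsilon/\pi$. If $R$ is a multiple of $2\pi$, then $\mathcal PG_R=\mathcal PG_0$. Take $F=\mathcal Pg_R$ for a large such $R$. ∎

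## 4. The ARMA($n,n$) as an OU($p$)

### 4.1. The order that is needed

Let $N(n,\varepsilon)$ be the least $N$ such that every $f\in\mathcal A_n$ satisfies $\|f-F\|\le\varepsilon$ for some $F\in\mathcal O_N$.

**Theorem 2.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following properties.*

*(i) For $n\ge1$ and $0<\varepsilon\le1/2$,*
$$N(n,\varepsilon)\le C\,n\log^2(n/\varepsilon).$$

*(ii) For $n\ge1$ and $0<\varepsilon\le\varepsilon_0/n$,*
$$c\,n\log^2(1/\varepsilon)\le N(n,\varepsilon)\le C\,n\log^2(1/\varepsilon).$$
*The lower bound holds already for the moving average with density $1+\cos n\omega$.*

*(iii) For every $N$ there is $f\in\mathcal A_1$ at distance more than $1/4$ from the density of every discrete autoregression of order at most $N$.*

The upper bounds follow at once from Corollary 1 and the next lemma, which is proved in Appendices A and B. The lower bound in (ii) and part (iii) are proved in Appendix C.

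**Lemma 1.** *For $0<\varepsilon\le1/2$, every $f\in\mathcal A_n$ has a decomposition with error $\varepsilon$ and size $J\le Cn\log(n/\varepsilon)$, $r\le C\log(n/\varepsilon)$.*

### 4.2. Irregularly spaced observations

For a finite set of observation times, the spacing does not affect the upper bound.

**Corollary 2.** *Let $y$ be a stationary CARMA process of autoregressive order $n$ and variance one, and let $0<\varepsilon\le1/2$. For any finite set of times there is an OU($p$) process $x$, with $p\le Cn\log^2(n/\varepsilon)$, such that*
$$|\operatorname{Cov}(x(s),x(t))-\operatorname{Cov}(y(s),y(t))|\le\varepsilon$$
*for all $s,t$ in the set. The bound on $p$ does not depend on the number or position of the times.*

*Proof.* Both families are preserved by a change of the time unit. We may therefore assume that the density $g$ of $y$ satisfies $\int_{|\omega|>\pi}g\le\varepsilon$. The sampled density $f=\mathcal Pg$ belongs to $\mathcal A_n$ (Brockwell, 2009), and $\int|f\mathbf 1_{(-\pi,\pi)}-g|\le2\varepsilon$. Lemma 1 gives polynomials with $\int|G_0-g|\le4\varepsilon$. So the covariances of $G_0$ and $g$ differ by at most $2\varepsilon/\pi$ at every real lag.

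The covariance of $G_R$ at lag $u$ is
$$\frac1\pi\operatorname{Re}\sum_{j=1}^Je^{ijRu}\int_{\mathbb R}\frac{e^{iu\omega}}{P_j(\omega)}\,d\omega .$$
By Dirichlet's theorem on simultaneous approximation, there is a sequence $R\to\infty$ along which $e^{iRu}\to1$ for each of the finitely many lags $u=s-t$. Apply Theorem 1 along this sequence. ∎

## 5. Long-memory series as an OU($p$)

Say that $f$ has *power singularities* if there are a finite set $S\subset[0,\pi]$ containing $0$ and $\pi$, and constants $A>0$ and $a,\beta\in(0,1]$, with the following property. For every $\omega\in(0,\pi)$ with $\delta=\operatorname{dist}(\omega,S)>0$, the function $f$ extends to the disc of centre $\omega$ and radius $a\delta$ as a holomorphic function without zeros, of modulus at most $A\delta^{\beta-1}$.

This class contains the densities of stationary ARFIMA models, their seasonal versions, and fractional Gaussian noise. In particular it contains the density $f_d$ of unit variance fractional noise, which is proportional to $|2\sin(\omega/2)|^{-2d}$, $0<d<1/2$ (Hosking, 1981).

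**Theorem 3.** *Let $N\ge1$ and $0<d<1/2$.*

*(i) If $f$ has power singularities and $\|f\|=1$, there is $F\in\mathcal O_N$ with*
$$\|f-F\|\le C_f\,e^{-c_f\sqrt N}.$$

*(ii) Every ARMA density $F$ with both orders at most $N$, and so every $F\in\mathcal O_N$, satisfies*
$$\|f_d-F\|\ge c_d\,e^{-12\sqrt N}.$$

*(iii) The density $F$ of every discrete autoregression of order at most $N$ satisfies*
$$\|f_d-F\|\ge c_d\,N^{-1-2d}.$$

Part (i) is proved in Appendix B, and parts (ii) and (iii) in Appendix C. Thus, for fractional noise and small error $\varepsilon$, both OU and ARMA models need an order proportional to $\log^2(1/\varepsilon)$, while AR models need a power of $1/\varepsilon$.

For Gaussian series the approximation extends to the law of the whole sample.

**Corollary 3.** *Let $Y$ be a centred stationary Gaussian series with unit variance and density $f\ge\lambda>0$. Let $T\ge1$ and $0<\eta\le1/2$. There is a Wiener-driven OU($p$) process whose law at times $1,\dots,T$ is within $\eta$ in total variation of that of $(Y_1,\dots,Y_T)$, with*

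*(i) $p\le Cn\log^2\big(nT/(\lambda\eta)\big)$, if $f\in\mathcal A_n$;*

*(ii) $p\le C_f\log^2\big(T/(\lambda\eta)\big)$, if $f$ has power singularities.*

*Proof.* Apply Theorem 2 or Theorem 3 with error $\varepsilon=\lambda\eta/T$. Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $Y$ and of the OU process. Then $\Sigma\ge\lambda I$, and $\Sigma'-\Sigma$ has Frobenius norm at most $T\varepsilon$. So the eigenvalues $t_i$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ satisfy $\sum t_i^2\le\eta^2$. The Kullback-Leibler divergence is $\frac12\sum(t_i-\log(1+t_i))\le\eta^2/2$, and Pinsker's inequality gives the result. ∎

## 6. The role of the frequencies above the Nyquist limit

Aliasing is usually treated as an obstacle to identification (Hansen and Sargent, 1983), and is removed by confining the imaginary parts of the roots to the Nyquist band (Schlemm and Stelzer, 2012). For OU($p$) this restriction is costly.

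**Theorem 4.** *Let $f(\omega)=1+\cos2\omega$. If $F\in\mathcal O_N$ comes from parameters with $|\operatorname{Im}\kappa_j|\le\pi$ for all $j$, then $\|f-F\|\ge cN^{-9}$.*

Without the restriction, Theorem 2 gives error at most $Ce^{-c\sqrt N}$ for the same MA(2) series. The proof of Theorem 4 is in Appendix C.

## 7. Conclusions

As a model for the autocovariances of a discrete series, OU($p$) matches the full ARMA family up to a squared logarithmic factor in the order. At small errors this factor cannot be removed. For fractional noise only a constant factor is lost. This gives a precise form to the claim of Arratia, Cabaña and Cabaña, and it separates sampled continuous autoregressions from discrete ones.

These are approximation results. We give no bound on the size of the parameters and no algorithm for estimating them. The approximating processes oscillate rapidly between observation times, so a good fit at those times does not by itself justify interpolation between them.

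## Appendix A: Sums of reciprocals of polynomials

Fix a finite set $S\subset\mathbb C$ containing $0$ and $\pi$, and a number $K\ge1000$. For an interval $I$ with centre $c_I$ and length $|I|$, let $I^*=[c_I-|I|,\,c_I+|I|]$. Let $\Delta_I$ be the open disc of centre $c_I$ and radius $16|I|$.

Starting from $[0,\pi]$, bisect an interval $I$ whenever $\operatorname{dist}(c_I,S)<K|I|$. The intervals at which the process stops are called *cells*. They tile $(0,\pi)\setminus S$. Since the parent of a cell $I$ was bisected,
$$K|I|\le\operatorname{dist}(c_I,S)\le(2K+1)|I|. \tag{4}$$
Hence $(K-1)|I|\le\operatorname{dist}(\omega,S)\le(2K+2)|I|$ for $\omega\in I^*$. The lengths of adjacent cells therefore have ratio less than $4$, and so at most $2$. It follows that $I^*$ is contained in the union of $I$ and its two neighbours, and that almost every point lies in at most three of the $I^*$.

**Lemma 2.** *Let $f$ be a spectral density with $\|f\|=1$, and let $L\ge1$. Suppose that a family $\mathcal K$ of at most $e^L$ cells satisfies:*

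*(a) for $I\in\mathcal K$, $f$ extends from $I^*$ to a holomorphic function without zeros on $\Delta_I$, with $|f|\le e^L/|I|$;*

*(b) $\sum_{I\notin\mathcal K}\int_{I^*}f\le e^{-L}$.*

*Then $f$ has a decomposition with error $Ce^{-L}$ and size $J\le\#\mathcal K$, $r\le CL$.*

*Proof.* Remove from $\mathcal K$ the cells with $\int_{I^*}f<e^{-2L}$. Then (b) holds with $2e^{-L}$ on the right. Since $\int_0^\pi f=\pi$, some cells remain.

*Step 1: an approximate partition of unity.* For an endpoint $a$ of a cell, let $\ell_a$ be the length of the shorter of the two cells that meet at $a$. Put
$$s_a(\omega)=\frac1{1+e^{-6L(\omega-a)/\ell_a}},\qquad \chi_I=s_a(1-s_b)\quad\text{for }I=[a,b].$$
The point of this choice is that $1/\chi_I$ is entire. When $|\omega-a|\ge\ell_a/2$, the function $s_a$ is within $e^{-3L}$ of the unit step at $a$. Thus $0<\chi_I<1$ on $\mathbb R$, and $\chi_I\le e^{-3L}$ outside $I^*$.

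We claim that, almost everywhere on $(0,\pi)$,
$$\Big|\sum_{\text{all cells}}\chi_I\mathbf 1_{I^*}-1\Big|\le4e^{-3L}. \tag{5}$$
By symmetry, let $\omega$ lie in the left half of $I=[a,b]$. Only $I$ and its neighbours contribute. The term of $I$ is within $e^{-3L}$ of $s_a(\omega)$. The term of the left neighbour is within $2e^{-3L}$ of $1-s_a(\omega)$, allowing for its indicator. The term of the right neighbour is at most $e^{-3L}$. This proves (5).

*Step 2: one cell.* Fix $I\in\mathcal K$ and use the variable $x=(\omega-c_I)/|I|$. Put $u(x)=|I|f(\omega)$ and $\chi(x)=\chi_I(\omega)$.

On $|x|<16$, the function $L-\log|u|$ is harmonic and nonnegative. Since $\int_{-1}^1u\ge e^{-2L}$, it is at most $4L$ at some point of $[-1,1]$. Harnack's inequality gives $|u|\ge e^{-CL}$ on $|x|\le8$. Also $|1/\chi|\le e^{CL}$ there, because $\ell_a,\ell_b\ge|I|/2$.

So $H=1/(u\chi)$ is holomorphic on $|x|<16$ and satisfies $|H|\le M:=e^{C_1L}$ on $|x|\le8$, with $C_1>0$ absolute. It is real on the real axis, and $H\ge e^{-L}$ on $[-2,2]$.

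Let $r$ be the least even integer with $(4/3)^r\ge4Me^{4L}$. Then $r\le CL$, and $r$ is the same for all cells. Let $H_r$ be the Taylor polynomial of $H$ at $0$ of degree less than $r$, and set
$$P(x)=H_r(x)+(2x/3)^r .$$
The $k$-th Taylor coefficient of $H$ is at most $M8^{-k}$ in modulus. Hence $|H_r-H|\le2M4^{-r}$ on $[-2,2]$, and $|H_r(x)|\le2M(|x|/2)^r$ for $|x|\ge2$. By the choice of $r$:

- For $|x|\le1$, we have $|P-H|\le e^{-4L}$. So $P\ge H/2$ and $|1/P-u\chi|\le2e^{-2L}$.
- For $1<|x|\le2$, we have $P\ge H/2$. So $0<1/P\le2u\chi\le2e^{-2L}$.
- For $|x|>2$, we have $P\ge\frac12(2x/3)^r$. So the integral of $1/P$ over this set is at most $8(3/4)^r\le 8e^{-2L}$.

Thus $P_I(\omega)=|I|P(x)$ is positive on $\mathbb R$, has degree $r$, and satisfies
$$\int_{\mathbb R}\Big|\frac1{P_I}-f\chi_I\mathbf 1_{I^*}\Big|\,d\omega\le16e^{-2L}.$$

*Step 3: summation.* Add these bounds over $I\in\mathcal K$, and use (5) and (b). The error in (3) is at most $16e^{-L}+4\pi e^{-3L}+2e^{-L}$. ∎

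## Appendix B: Proofs of the upper bounds

### Proof of Lemma 1

Write $f=|h(e^{i\omega})|^2$ with $h=\theta/\phi$ as in (1), and put $\alpha_0=0$. The Takenaka-Malmquist functions
$$e_k(z)=\frac{\sqrt{1-|\alpha_k|^2}}{1-\alpha_kz}\prod_{0\le j<k}\frac{z-\bar\alpha_j}{1-\alpha_jz},\qquad k=0,\dots,n,$$
are orthonormal on the unit circle. Each is a polynomial of degree at most $n$ divided by $\phi$, so they form a basis of that space. Since $h$ has norm one, the Cauchy-Schwarz inequality gives
$$|h(z)|^2\le\sum_{k=0}^n|e_k(z)|^2\qquad\text{whenever }\phi(z)\ne0. \tag{6}$$
On the real axis this reads
$$f\le W:=\sum_{k=0}^nw_k,\qquad w_k(\omega)=\frac{1-|\alpha_k|^2}{|1-\alpha_ke^{i\omega}|^2},\qquad\|w_k\|=1 .$$

Let $a_k=|\arg\alpha_k|\in[0,\pi]$, with $a_k=0$ if $\alpha_k=0$. Let $b_k=1-|\alpha_k|$ and $\zeta_k=a_k+ib_k$. For $0\le\omega\le\pi$ we have
$$|1-\alpha_ke^{i\omega}|^2\ge b_k^2+4|\alpha_k|(\omega-a_k)^2/\pi^2 .$$
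Treating $|\alpha_k|\ge1/2$ and $|\alpha_k|<1/2$ separately, we obtain
$$|1-\alpha_ke^{i\omega}|\ge\frac{|\omega-\zeta_k|}7,\qquad w_k(\omega)\le\frac{98\,b_k}{|\omega-\zeta_k|^2}. \tag{7}$$

Take $K=1000$, and let $S$ consist of:

- the points $\zeta_k$;
- the zeros of $f(\omega)=h(e^{i\omega})h(e^{-i\omega})$ in the strip $0\le\operatorname{Re}\omega\le\pi$, of which there are at most $2n$;
- the $n+2$ points, including $0$ and $\pi$, that cut $[0,\pi]$ into $n+1$ intervals with equal integrals of $W$.

Then $\sigma:=\#S\le4n+3$, and every cell satisfies $\int_IW\le2\pi$.

*Condition (a).* Let $I$ be any cell and $\omega\in\Delta_I$. By (4), $|I|\le\pi/2000$, so $|e^{i\omega}-e^{ic_I}|\le32|I|$. By (4) and (7), $|1-\alpha_ke^{ic_I}|\ge64|I|$. Hence
$$\frac12\le\frac{|1-\alpha_ke^{i\omega}|}{|1-\alpha_ke^{ic_I}|}\le\frac32 .$$
In particular $|I|W(c_I)\le\frac94\int_IW\le C$. For $z=e^{i\omega}$ we have $|z|^2-1\le C|I|$, and so
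$$\left|\frac{z-\bar\alpha_j}{1-\alpha_jz}\right|^2=1+\frac{(|z|^2-1)(1-|\alpha_j|^2)}{|1-\alpha_jz|^2}\le\exp\big(C|I|w_j(c_I)\big).$$
Now (6) gives
$$|h(e^{i\omega})|^2\le4W(c_I)\,e^{C|I|W(c_I)}\le C/|I| .$$
Since $h$ has real coefficients, $|h(e^{-i\omega})|=|h(e^{i\bar\omega})|$, and $\bar\omega\in\Delta_I$. So $f$ is holomorphic on $\Delta_I$ with $|f|\le C/|I|$. It has no zeros there, because $\Delta_I$ lies in the strip and avoids $S$.

*Condition (b).* For $0<\tau<1$, let $\mathcal K$ be the set of cells such that, for some $k$,
$$|I|\ge\tau b_k\quad\text{and}\quad|c_I-a_k|\le b_k/\tau. \tag{8}$$
Fix $k$ and let $I\notin\mathcal K$. There are two possibilities.

If $|I|<\tau b_k$, then $I^*$ lies within distance $C\tau b_k$ of $S$. The real points with this property form a set of measure at most $Cn\tau b_k$, and $w_k\le98/b_k$.

Otherwise $|c_I-a_k|>b_k/\tau$, and (4) gives $|\omega-\zeta_k|\ge b_k/(2\tau)$ on $I^*$. By (7), the integral of $w_k$ over all such $\omega\in[0,\pi]$ is at most $C\tau$.

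Using $f\le W$ and the bounded overlap of the $I^*$, we conclude that
$$\sum_{I\notin\mathcal K}\int_{I^*}f\le C_2n^2\tau,$$
where $C_2\ge1$ is absolute.

*The number of cells.* List $S$ as $s_1,\dots,s_\sigma$, putting the points $\zeta_k$ first, in order of decreasing imaginary part. Charge each $I\in\mathcal K$ to the first $s_i$ for which
$$|c_I-s_i|\le(2K+2-i/\sigma)\,|I| .$$
Such a point exists by (4). Each $s_i$ is charged by at most $C$ cells of any one length, so it remains to count the possible lengths. Choose $k$ satisfying (8). Then
$$|I|\le|c_I-\zeta_k|\le2b_k/\tau\le2|I|/\tau^2 .$$

Suppose first that $\zeta_k$ precedes $s_i$ in the list, and let $\rho_i=\min_{j<i}|s_i-s_j|$. The minimality of $i$ gives $\rho_i\ge|I|/\sigma$. Also $\rho_i\le|s_i-\zeta_k|\le C|I|/\tau^2$. Hence $c\tau^2\rho_i\le|I|\le\sigma\rho_i$.

Otherwise $s_i$ is a point $\zeta_j$ with $b_j\ge b_k$. Then $b_j\le|c_I-s_i|\le C|I|$ and $|I|\le2b_j/\tau$.

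In each case $|I|$ lies in a range that depends only on $i$ and contains at most $C\log(2n/\tau)$ dyadic lengths. Therefore $\#\mathcal K\le Cn\log(2n/\tau)$.

Finally take $L=2\log(n/\varepsilon)+C_3$ and $\tau=e^{-L}/(C_2n^2)$, with $C_3$ a large absolute constant. Then $\#\mathcal K\le CnL\le e^L$, conditions (a) and (b) hold, and the error in Lemma 2 is at most $\varepsilon$. ∎

### Proof of Theorem 3(i)

Here the constants depend on $f$. Use the set $S$ from the definition of power singularities, and take $K=\max(1000,16/a)$. By (4), for every cell $I$ the function $f$ is holomorphic without zeros on $\Delta_I$, and $|I|\,|f|\le C$ there.

Let $\mathcal K$ be the set of cells of length at least $\tau$. There are at most $C\log(2/\tau)$ of them. For the other cells, $I^*$ lies within $C\tau$ of $S$, so $\sum_{I\notin\mathcal K}\int_{I^*}f\le C\tau^\beta$.

For large $L$, take $\tau=e^{-2L/\beta}$. Lemma 2 gives a decomposition with error $Ce^{-L}$ and $J,r\le CL$. Corollary 1 then gives a process of order at most $CL^2$. Choose $L=c\sqrt N$. Bounded values of $N$ are covered by increasing $C_f$. ∎

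## Appendix C: Proofs of the lower bounds

The next lemma limits the growth of a sampled OU density away from the points where it is small.

**Lemma 3.** *Let $F\in\mathcal O_N$. Let $0,t_1,\dots,t_n$ have mutual distances at least $2/n$ modulo $2\pi$, and put $\eta=1/(2n\log(en))$. Then*
$$\sum_{j=1}^n\int_0^\eta\log^+\frac{F(t_j+y)}{F(t_j)}\,\frac{dy}y\le CN .$$

*Proof.* Write $F=\mathcal Pg$ with $g$ as in (2). For $z\in\mathbb C$, let
$$d_j(z)=\max\{1/n,\ \operatorname{dist}(z,t_j+2\pi\mathbb Z)\}.$$
The spacing of the $t_j$ gives $\sum_j1/d_j(z)\le Cn\log(en)$ for every $z$.

For $t\in t_j+2\pi\mathbb Z$ and $0<y<\eta$,
$$\log\frac{g(t+y)}{g(t)}=2m\log\Big|1+\frac yt\Big|+\sum_{D(z)=0}\log\frac{|z-t|}{|z-t-y|},$$
where roots are counted with multiplicity. The first term is at most $2Ny/d_j(0)$. A root with $|z-t|\ge1/n$ contributes at most $2y/d_j(z)$, since $y\le1/(2n)$.

Let $Z_j$ be the multiset of differences $z-t$ with $D(z)=0$, $t\in t_j+2\pi\mathbb Z$ and $|z-t|<1/n$. By the spacing, each root occurs at most once among all the $Z_j$, so $\sum_j\#Z_j\le2N$. We have shown that $g(t+y)\le e^{\Phi_j(y)}g(t)$, where
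$$\Phi_j(y)=\frac{2Ny}{d_j(0)}+\sum_{D(z)=0}\frac{2y}{d_j(z)}+\sum_{w\in Z_j}\log^+\frac{|w|}{|w-y|}\ \ge0 .$$
This bound is the same for all $t\in t_j+2\pi\mathbb Z$. Summing over $t$ gives $F(t_j+y)\le e^{\Phi_j(y)}F(t_j)$.

Integrate $\Phi_j$ against $dy/y$ and sum over $j$. The terms linear in $y$ give at most $CN\eta\,n\log(en)\le CN$. For each $w$ in some $Z_j$, the inequality $|w-y|\ge\big||w|-y\big|$ gives
$$\int_0^\infty\log^+\frac{|w|}{|w-y|}\,\frac{dy}y\le\int_0^2\log\frac1{|1-s|}\,\frac{ds}s=\frac{\pi^2}4 .$$
There are at most $2N$ such terms. ∎

### Proof of the lower bound in Theorem 2(ii)

Let $f=1+\cos n\omega\in\mathcal A_n$, and suppose that $F\in\mathcal O_N$ satisfies $\|f-F\|\le\varepsilon=\delta^3$. If $\varepsilon_0$ is small, then $\varepsilon\le\varepsilon_0/n$ implies $\delta^{1/4}\le n\eta$, with $\eta$ as in Lemma 3.

The zeros of $f$ in $(0,2\pi)$ are $\omega_j=(2j-1)\pi/n$, $1\le j\le n$, and $f(\omega_j+s/n)=1-\cos s$. At least $n/2$ of the indices satisfy
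$$\int_{-\pi}^{\pi}|f-F|(\omega_j+s/n)\,ds\le4\pi\delta^3. \tag{9}$$
For each such $j$, averaging over $0\le s\le\delta$ gives a point $t_j\in[\omega_j,\omega_j+\delta/n]$ with $F(t_j)\le14\delta^2$. For the other indices put $t_j=\omega_j$. These points have the spacing required in Lemma 3.

Fix $j$ satisfying (9). For $\delta^{1/2}\le s\le\delta^{1/4}$ we have $f(t_j+s/n)\ge\delta/3$. By (9), $F(t_j+s/n)\ge\delta/6$ on this range, except on a set of length at most $24\pi\delta^2$. The exceptional set has $ds/s$-measure at most $24\pi\delta^{3/2}$. So the $j$-th integral in Lemma 3 is at least
$$\Big(\frac14\log\frac1\delta-24\pi\delta^{3/2}\Big)\log\frac1{84\delta}\ \ge\ c\log^2\frac1\varepsilon .$$
Lemma 3 now gives $N\ge cn\log^2(1/\varepsilon)$. ∎

### Proof of Theorem 2(iii)

For $0<\alpha<1$, the density
$$f^{(\alpha)}(\omega)=\frac12+\frac12\,\frac{1-\alpha^2}{|1-\alpha e^{i\omega}|^2}$$
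belongs to $\mathcal A_1$. An autoregression of order at most $N$ has density $1/V$, where $V$ is a positive trigonometric polynomial of degree at most $N$. Suppose that $\|f^{(\alpha)}-1/V_\alpha\|\le1/4$ along a sequence $\alpha\to1$. After passing to a subsequence, one of two cases occurs.

In the first case, $\max V_\alpha\to\infty$ and $V_\alpha/\max V_\alpha$ converges to a nonzero trigonometric polynomial. Then $1/V_\alpha\to0$ almost everywhere. By Fatou's lemma the lower limit of the distance is at least $1/2$.

In the second case, $V_\alpha\to V\ge0$ uniformly. By Fatou's lemma $1/V$ is integrable, so $V$ has no zeros. The functions $1/V_\alpha$ are then uniformly bounded, while half of the mass of $f^{(\alpha)}$ concentrates at $0$. Again the lower limit of the distance is at least $1/2$.

Both cases give a contradiction. ∎

### Proof of Theorem 3(ii)

The autocovariance of $f_d$ is proportional to $\Gamma(h+d)/\Gamma(h+1-d)$ (Hosking, 1981). By the beta integral,
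$$\gamma(h)=c_d\int_0^1x^{h}\,x^{d-1}(1-x)^{-2d}\,dx,\qquad h\ge0. \tag{10}$$
Write $F$ as in (1) with $n=N$, put $\alpha_0=0$, and let
$$B(z)=\prod_{k=0}^N\frac{z-\alpha_k}{1-\bar\alpha_kz}.$$
The $\alpha_k$ are closed under conjugation, so $B$ is real on $(-1,1)$. Its modulus on the unit circle is one.

For $z=e^{i\omega}$ we have $F(\omega)B(z)=z^{N+1}\theta(1/z)\theta(z)/\phi(z)^2$. This function is holomorphic on the closed disc and vanishes at $0$. So $FB^2$ has mean zero on the circle. Expanding $B^2$ in a power series and using (10),
$$\|f_d-F\|\ge\left|\frac1{2\pi}\int_{-\pi}^\pi f_d(\omega)B(e^{i\omega})^2d\omega\right|\ge c_d\int_0^1B(x)^2\,dx .$$

Put $x=\tanh s$ and $|\alpha_k|=\tanh s_k$. The $k$-th factor of $B(x)$ has modulus at least $|\tanh(s-s_k)|$, and $\int_{\mathbb R}\log|\tanh s|\,ds=-\pi^2/4$. Since $dx\ge e^{-2s}ds$, Jensen's inequality on $0\le s\le\sqrt N$ gives
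$$\int_0^1B(x)^2dx\ge e^{-2\sqrt N}\sqrt N\,\exp\Big(-\frac{\pi^2(N+1)}{2\sqrt N}\Big)\ge e^{-12\sqrt N}. \qquad∎$$

### Proof of Theorem 3(iii)

Let $\lambda=\min f_d>0$ and write $F=1/V$ as above. We use Bernstein's inequality $\max|V'|\le N\max|V|$ (Borwein and Erdélyi, 1995).

If $\max V\ge4/\lambda$, then $V\ge2/\lambda$ on an interval of length $1/N$. Hence $\|f_d-F\|\ge\lambda/(4\pi N)$.

Otherwise
$$\|V-1/f_d\|=\|(V/f_d)(f_d-F)\|\le4\lambda^{-2}\|f_d-F\| .$$
The left side is at least the modulus of the Fourier coefficient of $1/f_d$ of index $N+1$. Up to a constant, this is the autocovariance at lag $N+1$ of fractional noise with parameter $-d$. Its modulus is at least $c_dN^{-1-2d}$ (Hosking, 1981). ∎

### Proof of Theorem 4

Write $F=\mathcal Pg$ and $\|f-F\|=\delta^3$. Then $\delta>0$, because $F$ is continuous and $F(\pi/2)>0=f(\pi/2)$. We may assume $\delta\le1/N$, since otherwise there is nothing to prove. Let $U=[\pi/2,\,\pi/2+1/N]$. Averaging over $[\pi/2,\,\pi/2+\delta]$ gives a point $t\in U$ with $F(t)\le C\delta^2$.

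The roots $\pm i\kappa_j$ of $D$ have real parts in $[-\pi,\pi]$. For $k\ne0$, the interval $U+2\pi k$ is therefore at distance at least $1/2$ from these roots, and at distance at least $3$ from $0$. So $|(\log g)'|\le5N$ on it, and
$$F-g=\sum_{k\ne0}g(\cdot+2\pi k)\le e^5F(t)\le C\delta^2\qquad\text{on }U .$$

By (2), $1/(\omega^2g(\omega))=Q(\omega^{-2})$ for a polynomial $Q$ of degree at most $N$. Let $U'$ be the image of $U$ under $\omega\mapsto\omega^{-2}$. Since $g(t)\le F(t)$, the maximum of $Q$ on $U'$ is at least $c\delta^{-2}$.

Markov's inequality states that $\max_{U'}|Q'|\le2N^2|U'|^{-1}\max_{U'}|Q|$ (Borwein and Erdélyi, 1995). So $Q$ is at least half of its maximum on a subinterval of length $|U'|/(4N^2)$. Hence $g\le C\delta^2$, and so $F\le C\delta^2$, on a subinterval of $U$ of length $\ell\ge cN^{-3}$.

The integral of $f$ over that subinterval is at least $c\ell^3$. Therefore
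$$c\ell^3\le C\delta^2\ell+2\pi\delta^3 .$$
This forces $\delta\ge c\ell$, that is, $\|f-F\|\ge cN^{-9}$. ∎
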